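\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}

\title[The $p$-spin model with growing $p$]{On the accuracy of the REM approximation for the free energy in the $p$-spin model with growing $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the limit laws of the free energy of the Ising $p$-spin model with Gaussian couplings and no external field, at every fixed positive temperature, when $p=p_N\to\infty$ and $p\le N/2$. At and below the critical temperature of the random energy model (REM), the limit laws are those of the REM, however slowly $p$ grows. Strictly below it, the centering of the REM is correct if and only if $N2^{-p}/\sqrt p\to0$. Above it, the fluctuations of the REM compete with an independent Gaussian term and are visible only if $p$ is of order $N$. This gives an explicit phase diagram with a triple point at $p/N\approx0.11$.
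\end{abstract}

\maketitle

\section{Introduction}

Derrida \cite{Der} obtained the random energy model (REM) as the limit of a spin glass with $p$-spin interactions as $p\to\infty$. In the $p$-spin model, a configuration $\sigma\in\mathcal S_N=\{-1,+1\}^N$ has energy $-\sqrt N X_\sigma$, where
\[
X_\sigma=\frac1{\sqrt D}\sum_{I\subset\{1,\dots,N\},\,|I|=p}g_I\prod_{i\in I}\sigma_i,\qquad D=\binom Np,
\]
and $g=(g_I)$ is a standard Gaussian vector in $\R^D$. Since $X_{-\sigma}=(-1)^pX_\sigma$, we identify $\sigma$ with $-\sigma$ if $p$ is even. We call the resulting set $\Sigma$ and put $n=|\Sigma|$, so that $n=2^N$ for odd $p$ and $n=2^{N-1}$ for even $p$. The \emph{partition function} at inverse temperature $\beta\in(0,\infty)$ is
\[
Z_N=\frac1n\sum_{\sigma\in\Sigma}e^{\beta\sqrt NX_\sigma},\qquad \E Z_N=e^{\beta^2N/2},
\]
and $N^{-1}\log Z_N$ is the \emph{free energy}. The REM arises when the $n$ standard normal variables $X_\sigma$ are replaced by independent ones. It freezes at $\beta_c=\sqrt{2\log2}$.

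The fluctuations of the free energy in the REM were found by Bovier, Kurkova and L\"owe. To state their result, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, define $u=u_N\sim\beta_c\sqrt N$ by $n(1-\Phi(u))=1$, and put
\[
b=\beta\sqrt N,\qquad m=\frac{\beta_c}\beta,\qquad
r_N=\begin{cases}n^{-1/2}e^{b^2/2}&\text{if }\beta\le\beta_c/2,\\ n^{-1}e^{bu-b^2/2}&\text{if }\beta>\beta_c/2.\end{cases}
\]
Let $\zeta_\beta$ have the law $\mathcal N(0,1)$ if $\beta<\beta_c/2$, the law $\mathcal N(0,1/2)$ if $\beta=\beta_c/2$, and otherwise the $m$-stable law given by
\[
\E e^{it\zeta_\beta}=\exp\int_0^\infty\big(e^{itx}-1-it\,c_m(x)\big)\,\nu_m(dx),\qquad\nu_m(dx)=mx^{-m-1}dx.
\]
Here $c_m(x)$ equals $x$ if $m>1$, $x\1_{\{x\le1\}}$ if $m=1$, and $0$ if $m<1$.

\begin{theorem}[REM, \cite{BKL}]\label{REM}
In the REM,
\[
\frac1{r_N}\log\frac{Z_N}{\E Z_N}\tod\zeta_\beta\quad\text{if }\beta<\beta_c,\qquad
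\log(nZ_N)-bu\tod\log\zeta_\beta\quad\text{if }\beta>\beta_c.
\]
For $\beta=\beta_c$, the free energy converges to $\zeta_{\beta_c}$ after centering and scaling.
\end{theorem}

For $\beta<\beta_c/2$, Meiners and Reichenbachs \cite{MR} proved that the normal approximation remains valid, on the logarithmic scale, at $o(\sqrt N)$ standard deviations. The $p$-spin model with fixed $p$ behaves differently.

\begin{theorem}[Fixed $p$, \cite{BKL,BS}]\label{fixed}
There are constants $\beta_p$, with $\beta_p\to\beta_c$ as $p\to\infty$, such that for fixed $p\ge3$ and $\beta<\beta_p$
\[
\frac1{q_N}\log\frac{Z_N}{\E Z_N}\tod\mathcal N(0,1),\qquad\text{where}\quad q_N=\frac{\beta^2N}{\sqrt{2D}}.
\]
\end{theorem}

Bovier and Schertzer \cite{BS} also showed that these fluctuations are caused by those of $|g|^2$. For fixed mixtures of interactions see \cite{BB,Zeros}. At low temperature, Talagrand \cite{Tal1} proved that the Gibbs measure splits into small, well separated clusters if $p$ is large and fixed. For spherical spins and fixed $p$, Subag and Zeitouni \cite{SZ} established Poisson statistics for the extreme critical values.

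Theorem \ref{REM} cannot be recovered by letting $p\to\infty$ in Theorem \ref{fixed}: neither the transition at $\beta_c/2$ nor the stable laws appear. This leads to the following question. How fast must $p$ grow with $N$ for the $p$-spin model to have the fluctuations of the REM, and what are the fluctuations if it grows more slowly? We answer it at every fixed positive temperature. To our knowledge, limit laws for the free energy with growing $p$ have not been obtained before. From now on we consider the $p$-spin model and assume only that
\begin{equation}\label{assume}
p=p_N\to\infty\qquad\text{and}\qquad p\le N/2.
\end{equation}
Let $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$, and for $\alpha\in[0,1/2]$ put
\[
\beta_*(\alpha)=\begin{cases}\beta_c-\sqrt{h(\alpha)}&\text{if }h(\alpha)\le\frac12\log2,\\ \sqrt{\log2-h(\alpha)}&\text{if }h(\alpha)>\frac12\log2.\end{cases}
\]
Our main results are the next two theorems.

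\begin{theorem}[High temperatures]\label{high}
Assume \eqref{assume}, $\beta<\beta_c$ and $r_N/(q_N+r_N)\to\theta\in[0,1]$. Then
\[
\frac1{q_N+r_N}\log\frac{Z_N}{\E Z_N}\tod(1-\theta)\,\xi+\theta\,\zeta_\beta,
\]
where $\xi$ is standard normal and independent of $\zeta_\beta$. If $p/N\to\alpha$, the condition on the ratio holds with $\theta=0$ for $\beta<\beta_*(\alpha)$ and with $\theta=1$ for $\beta_*(\alpha)<\beta<\beta_c$.
\end{theorem}

\begin{theorem}[Critical and low temperatures]\label{low}
Assume \eqref{assume}.
\begin{enumerate}[(i)]
\item If $\beta>\beta_c$, there are constants $A_N>0$ such that $\log(nZ_N)-\log A_N\tod\log\zeta_\beta$.
\item If $\beta=\beta_c$, there are constants $A_N>0$ and $B_N\to\infty$ such that
\[
B_N\log\frac{nZ_N}{A_NB_N}\tod\zeta_{\beta_c}.
\]
\item In (i), the centering $\log A_N=bu$ of the REM can be used if and only if
\[
\lambda_N:=\frac{N2^{-p}}{\sqrt p}\longrightarrow0.
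\]
\end{enumerate}
\end{theorem}

The proofs also give information on the question of \cite{MR}, namely how far the normal approximation reaches into the tails.

\begin{theorem}[Moderate deviations]\label{MDP}
Assume \eqref{assume} and let $L_N=(q_N^2+r_N^2)^{-1/2}\log(Z_N/\E Z_N)$.
\begin{enumerate}[(i)]
\item If $p/N\to\alpha>0$ and $\beta<\max\{\beta_*(\alpha),\beta_c/2\}$, there is $c>0$ such that for large $N$
\[
\sup_{t\in\R}|P(L_N\le t)-\Phi(t)|\le e^{-cN}.
\]
In particular, $P(L_N>t)\sim1-\Phi(t)$ uniformly in $0\le t\le\sqrt{cN}$. In contrast, we have $t_N^{-2}\log P(L_N>t_N)\to0$ if $t_N/\sqrt N\to\infty$ and $t_N\le N(q_N^2+r_N^2)^{-1/2}$.
\item If $\beta<\beta_c$ and $r_N=o(q_N)$, then $t_N^{-2}\log P(L_N\le-t_N)\to-1/2$ whenever $t_N\to\infty$ and $t_N=o(\sqrt D)$.
\end{enumerate}
\end{theorem}

\begin{remark}
\mbox{}
\begin{itemize}
\item[1.] The ratio in Theorem \ref{high} always converges along subsequences, so all limit points are described. For $\beta<\beta_c$, the $(\alpha,\beta)$-plane has three phases: Gaussian on the scale $q_N$, Gaussian on the scale $r_N$, and stable. They meet at $\beta=\beta_c/2$ and $h(\alpha)=\frac12\log2$, that is, $\alpha\approx0.11$. For smaller $\alpha>0$, the limit law jumps at $\beta_*(\alpha)$ from a Gaussian law to stable laws whose index is bounded away from $2$.
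\item[2.] The REM is harder to reach at high temperatures than at low ones. For $\beta<\beta_c$ its fluctuations require $p$ to be of order $N$. For $\beta>\beta_c$ its limit law requires only $p\to\infty$, and its centering requires $p-\log_2N+\frac12\log_2\log N\to\infty$.
\item[3.] The range in Theorem \ref{MDP} (ii) is the whole moderate deviation range, since $t_N=o(\sqrt D)$ is equivalent to $t_Nq_N=o(N)$.
\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{high}}

We expand a truncated partition function in Hermite polynomials. The term of order one vanishes, and the term of order two produces $\xi$. All remaining terms together have the same variance as in the REM (Lemma \ref{var}). Their limit law is then identified by a second order Poincar\'e inequality if $\beta\le\beta_c/2$, and by the extremal process otherwise.

Throughout, $c$ and $C$ are positive constants that do not depend on $N$, and inequalities are meant for large $N$. We often write $q,r$ for $q_N,r_N$. Write $X_\sigma=\langle g,v_\sigma\rangle$ with unit vectors $v_\sigma\in\R^D$. For a pair $\sigma,\tau\in\Sigma$ put
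\[
k=\langle v_\sigma,v_\tau\rangle,\qquad R=\frac1N\Big|\sum_i\sigma_i\tau_i\Big|,\qquad d=\frac N2(1-R),\qquad\omega=1+NR^2.
\]
Note that $1-R$ satisfies the triangle inequality. The law of $X$ is invariant under flips of coordinates, so all $\sigma$ play the same role. We have $\sum_\tau v_\tau=0$ and $n^{-1}\sum_\tau v_\tau v_\tau^T=D^{-1}\mathrm{Id}$. Together with standard binomial estimates this gives, for fixed $\sigma$ and $\delta\in(0,1)$,
\begin{equation}\label{count}
\frac1n\sum_\tau k^2=\frac1D,\qquad\frac1n\sum_\tau e^{\omega/4}\le2,\qquad\#\{\tau:R\ge1-\delta\}\le2e^{Nh(\delta/2)}.
\end{equation}

\begin{lemma}\label{cov}
Fix $\delta\in(0,1)$ and an integer $j\ge1$.
\begin{enumerate}[(i)]
\item We have $|k|\le\exp\big(-\frac{2pd}N(1-\frac pN)(1-\frac dN)\big)$. In particular, $|k|\le e^{-p/(2N)}$ if $\tau\ne\pm\sigma$, and $|k|\le e^{-\delta p/4}$ if $R\le1-\delta$.
\item Uniformly over all pairs with $R\le1-\delta$, we have $|k|=o\big((\omega/N)^j\big)$.
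\end{enumerate}
\end{lemma}

\begin{proof}
We have $|k|=|\E(-1)^M|$, where $M$ is the size of the intersection of a uniform $p$-set with a fixed $d$-set. A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}. If their parameters are $\pi_i$, then
\[
|k|=\prod_i\sqrt{1-4\pi_i(1-\pi_i)}\le e^{-2\Var M},\qquad\Var M=\frac{pd(N-p)(N-d)}{N^2(N-1)}.
\]
This proves (i). It also proves (ii) if $p>\sqrt N$ or $R\ge1/8$.

In the remaining case, let $k_l$ be the average of $\prod_{i\in I}\sigma_i\tau_i$ over $|I|=l$. Multiplying by $\sum_i\sigma_i\tau_i=\pm NR$ gives $\pm NRk_l=(N-l)k_{l+1}+lk_{l-1}$. By induction, $|k_l|\le\rho^l$ for $l\le p$, where $\rho=2R+\sqrt{2p/N}$. Since now $\rho\le1/2$ and $\rho^4\le C\omega/N$, we get $|k|\le2^{4j-p}(C\omega/N)^j$.
\end{proof}

For the rest of this section let $\beta<\beta_c$. Passing to subsequences, we may assume $p/N\to\alpha$. Then
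\begin{equation}\label{rates}
-\frac1N\log q^2\to h(\alpha),\qquad
-\frac1N\log r^2\to\begin{cases}\log2-\beta^2&\text{if }\beta\le\beta_c/2,\\(\beta_c-\beta)^2&\text{if }\beta>\beta_c/2.\end{cases}
\end{equation}
Comparing the two limits gives the last assertion of Theorem \ref{high}.

Put $\bar f=n^{-1}\sum_\sigma f(X_\sigma)$ and $e_b(x)=e^{bx-b^2/2}$, so that $Z_N/\E Z_N=\bar e_b$. Let $\|f\|$ be the norm of $f$ in $L^2(\varphi)$, and let $\hat f_j$ be its coefficients in the orthonormal Hermite basis. The terms of order at most two in $\bar f$ add up to
\[
\hat f_0+\hat f_2\,\frac{\chi_N}{\sqrt D},\qquad\text{where}\quad\chi_N=\frac{|g|^2-D}{\sqrt{2D}}\tod\xi.
\]
For $f=e_b$ we have $\hat f_2=b^2/\sqrt2$, and this sum is $1+q\chi_N$. Call $f$ \emph{admissible} if $0\le f\le e_b$ and, in the case $\beta>\beta_c/2$, also $f=0$ on $(u,\infty)$.

\begin{lemma}\label{var}
Uniformly over admissible $f$, we have $\|f\|^2/n\le CNr^2$ and
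\[
\E\Big(\bar f-\hat f_0-\hat f_2\frac{\chi_N}{\sqrt D}\Big)^2=\frac{\|f\|^2}n+
\begin{cases}o(q^2)&\text{if }\alpha=0,\\ O\big(e^{-cN}(q^2+r^2)\big)&\text{if }\alpha>0.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $K_f(\rho)=\sum_j\hat f_j^2\rho^j$. This is $\E f(X)f(X')$ for standard normal $X,X'$ with correlation $\rho$. We claim that
\begin{equation}\label{K}
K_f(\rho)\le e^{b^2\rho}\qquad\text{and}\qquad K_f(\rho)\le CN\,nr^2e^{-cN(1-\rho)}.
\end{equation}
The first bound follows from $f\le e_b$, and it implies the second if $\beta\le\beta_c/2$. Otherwise $f(x)\le nr\,e^{u(x-u)/2}$, so $K_f(\rho)\le n^2r^2e^{-u^2/2}e^{-u^2(1-\rho)/4}$, and we use $ne^{-u^2/2}\le Cu$. Taking $\rho=1$ gives the bound on $\|f\|^2$.

The expectation in the lemma equals $n^{-1}\sum_\tau K^*(k)$, where $K^*(\rho)=\sum_{j\ge3}\hat f_j^2\rho^j$. We split this sum into three parts.

Since $\hat f_j^2\le N^jK_f(1/N)\le CN^j$, we have $K^*(1)=\|f\|^2+O(N^2)$ and $K^*(-1)=O(N^2)$. By \eqref{rates}, the terms $\tau=\pm\sigma$ therefore give $\|f\|^2/n+O(e^{-cN}r^2)$.

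Next, $|K^*(k)|\le K_f(|k|)$. By \eqref{count}, \eqref{K} and Lemma \ref{cov} (i),
\begin{equation}\label{near}
\frac1n\sum_{\tau\ne\pm\sigma,\ R>1-\delta}K_f(|k|)\le CNr^2\exp\Big(Nh(\delta/2)-cN\big(1-e^{-p/(2N)}\big)\Big).
\end{equation}
Fix a small $\delta$. If $\alpha>0$, the right-hand side is at most $e^{-cN}r^2$. If $\alpha=0$, it is exponentially small, hence $o(q^2)$.

Finally let $R\le1-\delta$. With $\rho=\max\{|k|,1/N\}$ we have
\[
|K^*(k)|\le(|k|/\rho)^3K_f(\rho)\le CN^3|k|^3e^{b^2|k|}.
\]
If $\alpha>0$, then $|k|\le e^{-cN}$, and these terms give $O(e^{-cN}q^2)$ by \eqref{count}. If $\alpha=0$, the terms with $|k|\le N^{-2}$ give at most $CN/D=o(q^2)$. By Lemma \ref{cov}, terms with $|k|>N^{-2}$ exist only if $p=O(\log N)$, and they satisfy $\omega\ge\sqrt N$ and $b^2|k|\le\omega/8$. By \eqref{count} they give at most $CN^3e^{-\sqrt N/8}$. This is $o(q^2)$, because then $\log D=O(\log^2N)$.
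\end{proof}

The next lemma is a version of Chatterjee's second order Poincar\'e inequality \cite{Cha} that needs only second moments.

\begin{lemma}\label{stein}
Let $U=U(g)$ be smooth with bounded derivatives of all orders at least two. If $\E U=0$ and $\E U^2=1$, then the total variation distance of $U$ from $\mathcal N(0,1)$ is at most $4(\E|\nabla U|^2)^{1/2}(\E\|\nabla^2U\|_{\mathrm{op}}^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $P_t$ be the Ornstein--Uhlenbeck semigroup and $\Gamma=\int_0^\infty e^{-t}\langle\nabla U,P_t\nabla U\rangle\,dt$. Then $\E\Gamma=1$, and the distance is at most $2\E|\Gamma-1|$ by \cite[Theorem 5.1.3]{NP}. The Gaussian $L^1$ Poincar\'e inequality \cite{Pis} gives $\E|\Gamma-1|\le\sqrt{\pi/2}\,\E|\nabla\Gamma|$. Since $\nabla P_t=e^{-t}P_t\nabla$, the Cauchy--Schwarz and Jensen inequalities give $\E|\nabla\Gamma|\le\frac32(\E|\nabla U|^2)^{1/2}(\E\|\nabla^2U\|_{\mathrm{op}}^2)^{1/2}$.
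\end{proof}

We shall also use that $u/b\to m$ and that, uniformly in $y\in\R$,
\begin{equation}\label{density}
nP\big(u(X_\sigma-u)\in dy\big)=(1+o(1))\,e^{-y-y^2/(2u^2)}\,dy.
\end{equation}
In particular, $nP(e^{b(X_\sigma-u)}\in\cdot)$ converges vaguely to $\nu_m$. These facts hold for every $\beta>0$.

\begin{proof}[Proof of Theorem \ref{high}]
Since $q+r\to0$, it suffices to prove the claim with $T_N=Z_N/\E Z_N-1$ in place of the logarithm.

\emph{Case 1: $\alpha=0$.} Apply Lemma \ref{var} to $f=e_b$ if $\beta\le\beta_c/2$, and to $f=e_b\1_{(-\infty,u]}$ otherwise. In the second case, the omitted part has mean $1-\Phi(u-b)\le Cr$, and $\hat f_2=b^2/\sqrt2+O(e^{-cN})$. For every $\alpha$ this gives
\begin{equation}\label{L1}
\E|T_N-q\chi_N|\le C\sqrt N\,r+\begin{cases}o(q)&\text{if }\alpha=0,\\e^{-cN}q&\text{if }\alpha>0.\end{cases}
\end{equation}
If $\alpha=0$, then $r/q$ is exponentially small, and the claim follows.

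\emph{Case 2: $\alpha>0$ and $\beta\le\beta_c/2$.} If $\beta<\beta_c/2$, choose $\varepsilon>0$ with $\beta^2+\varepsilon\beta<\frac12\log2$, and put $a=\varepsilon\sqrt N$ and $\epsilon_N=e^{-cN}$. If $\beta=\beta_c/2$, put $a=-N^{-1/4}$ and $\epsilon_N=e^{-cN^{1/4}}$. Let $J=[\frac32b,2b+a]$. Take a smooth function $0\le\vartheta\le1$ that is supported in $J$, equals $1$ on $J$ except within distance $N^{-1/2}$ of the endpoints, and satisfies $|\vartheta'|^2+|\vartheta''|\le CN$. Put
\[
f=\vartheta e_b,\qquad U=q\chi_N+\bar f-\hat f_0.
\]
Then $\hat f_2=O(e^{-cN})$ and $\|f\|^2/n=r^2\,\E\vartheta(2b+\xi)^2$. Lemma \ref{var} and the orthogonality of Hermite terms of different order give
\[
\Var U=(1+o(1))\big(q^2+r^2\Var\zeta_\beta\big).
\]
Moreover, $\E|T_N-U|=o(q+r)$. For $\beta<\beta_c/2$ this follows from Lemma \ref{var} applied to $e_b-f$, and in this case both relative errors are $O(e^{-cN})$. For $\beta=\beta_c/2$, apply the lemma to $(e_b-f)\1_{(-\infty,2b]}$, and note that the omitted part has mean $1-\Phi(b)\le r/b$.

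It remains to show that $U$ is asymptotically normal. The function $F=e_b\1_J$ is admissible, and $|f''|\le CNF$. Since $F\le e^{-b^2/8}e_{3b/2}$, we have $K_F(k)\le e^{-cN}$ whenever $R\le1-\delta$. Also $K_F(-1)=0$. Thus \eqref{count} and \eqref{near} show that
\[
H:=\frac1{n^2}\sum_{\sigma\ne\tau}k^2F(X_\sigma)F(X_\tau)\qquad\text{satisfies}\qquad\E H\le e^{-cN}(q^2+r^2).
\]
We have $\nabla^2\bar f=n^{-1}\sum_\sigma f''(X_\sigma)v_\sigma v_\sigma^T$. Its operator norm is at most $CN/n$ times that of $\sum_\sigma F(X_\sigma)v_\sigma v_\sigma^T$, which equals that of the Gram matrix $\big(k\sqrt{F(X_\sigma)F(X_\tau)}\big)_{\sigma,\tau}$. We bound the off-diagonal part of this matrix by its Hilbert--Schmidt norm and obtain
\[
\|\nabla^2\bar f\|_{\mathrm{op}}\le CN\Big(\frac{\sup F}n+\sqrt H\Big),\qquad\frac{\sup F}n=r\,\frac{e^{b^2+ab}}{\sqrt n}\le\epsilon_Nr.
\]
Since $\E\nabla\bar f=0$, the Poincar\'e inequality gives
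\[
\E|\nabla\bar f|^2\le\E\|\nabla^2\bar f\|_{\mathrm{HS}}^2\le CN^2(r^2+\E H).
\]
Finally, $\nabla^2\chi_N=\sqrt{2/D}\,\mathrm{Id}$ and $\E|\nabla\chi_N|^2=2$. By Lemma \ref{stein}, the distance of $U/\sqrt{\Var U}$ from $\mathcal N(0,1)$ is $O(N^2\epsilon_N)$.

\emph{Case 3: $\alpha>0$ and $\beta>\beta_c/2$.} Now $1<m<2$. Put $w_\sigma=e^{b(X_\sigma-u)}$, so that $Z_N/\E Z_N=r\sum_\sigma w_\sigma$. We first show that the points $w_\sigma$ converge to a Poisson process with intensity $\nu_m$, using the normal comparison method (cf.\ \cite{LLR}).

The convergence holds for independent variables by \eqref{density}. Let $\psi\ge0$ be smooth with compact support in $(0,\infty)$. The derivative of $x\mapsto\psi(e^{b(x-u)})$ is $O(b)$ and vanishes for $x\le u'=u-C/b$. By Gaussian interpolation, $\E\exp(-\sum_\sigma\psi(w_\sigma))$ therefore differs from its value for independent variables by at most
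\[
CN\sum_{\sigma\ne\tau}|k|\exp\Big(-\frac{u'^2}{1+\max\{k,0\}}\Big).
\]
Note that $e^{-u'^2}\le CN/n^2$. The pairs with $R\le1-\delta$ contribute $o(1)$, since $|k|\le e^{-cN}$ for them. There are at most $2ne^{Nh(\delta/2)}$ other pairs, and they have $k\le e^{-p/(2N)}$. So they also contribute $o(1)$ if $\delta$ is small.

The Poisson convergence holds jointly with $\chi_N\tod\xi$, and the limits are independent. Indeed, $\sqrt Dg/|g|$ is independent of $\chi_N$, and substituting it for $g$ changes the numbers $\log w_\sigma$ uniformly by $O(N/\sqrt D)$ in probability.

For $\varepsilon\in(0,1)$, apply Lemma \ref{var} to $f(x)=e_b(x)\1_{\{e^{b(x-u)}\le\varepsilon\}}$. By \eqref{density} we have $\|f\|^2/(nr^2)\to m\varepsilon^{2-m}/(2-m)$, and again $\hat f_2=b^2/\sqrt2+O(e^{-cN})$. Hence
\[
T_N=q\chi_N+r\sum_\sigma\Big(w_\sigma\1_{\{w_\sigma>\varepsilon\}}-\E w_\sigma\1_{\{w_\sigma>\varepsilon\}}\Big)
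\]
up to an error whose $L^2$ norm is at most $C\varepsilon^{1-m/2}r+o(q+r)$. By the Poisson convergence and \eqref{density}, the sum converges to the compensated sum of the Poisson points above $\varepsilon$. The latter tends to $\zeta_\beta$ as $\varepsilon\to0$, which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{low}}

Let $\beta\ge\beta_c$, so that $m\le1$. If $p$ grows slowly, the large values of $X$ come in large clusters, whose weights we do not compute. Instead, an integration by parts shows that the intensity of the cluster weights is asymptotically a power law (Lemma \ref{levy}). We then decouple a cluster from the rest of the system (Lemma \ref{decouple}). This yields a differential equation for the characteristic function of $Z_N$, in the spirit of Tikhomirov \cite{Tik}.

Fix $\sigma$ and put
\[
\cB_\sigma=\{\tau:R(\sigma,\tau)\ge0.95\},\qquad\cO_\sigma=\{\tau:R(\sigma,\tau)\le0.9\}.
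\]
For a scale $A>0$ let
\[
w_\tau=\frac{e^{bX_\tau}}A,\qquad w=w_\sigma,\qquad W=\sum_{\tau\in\cB_\sigma}w_\tau,\qquad V=\sum_{\tau\in\cO_\sigma}w_\tau,\qquad Y=\sum_{\tau\in\Sigma}w_\tau=\frac{nZ_N}A.
\]
Define a finite measure $\Lambda$ on $(0,\infty)$ by
\[
\Lambda(\psi)=n\,\E\Big[\frac wW\,\psi(W)\Big].
\]
The factor $w/W$ serves to count each cluster once; a similar device is used by Siegmund and Yakir \cite{SY}. Put $A_0=e^{\beta\beta_cN}$ and $\psi_j(x)=(x/(1+x))^j$ for $j=1,2$. Then
\begin{equation}\label{dom}
\frac wW\psi_j(W)\le\min\{w,1\}\le w^m.
\end{equation}
Write $P_x$ and $\E_x$ for conditioning on $X_\sigma=x$. For $\eta\in(0,0.1]$, let $\cG_\eta$ be the event that
\[
|X_\sigma-\beta_c\sqrt N|\le\eta\sqrt N\qquad\text{and}\qquad\sum_{\tau\notin\cO_\sigma,\ k(\sigma,\tau)\le1-\eta}w_\tau\le N^{-10}w.
\]
It does not depend on $A$.

\begin{lemma}\label{good}
\mbox{}
\begin{enumerate}[(i)]
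\item Uniformly in $0.9\le x/(\beta_c\sqrt N)\le1.1$, we have $P_x(W\le e^{o(N)}w)\ge1/2$.
\item For every $\eta$ there is $c>0$ such that, for large $N$ and all $A>0$,
\[
n\E w^m\le(A_0/A)^m,\qquad n\E\big[w^m(1+|X_\sigma|)\1_{\cG_\eta^c}\big]\le(A_0/A)^me^{-cN}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Under $P_x$, the difference $\Delta_\tau=X_\tau-X_\sigma$ has mean $-(1-k)x$ and variance $1-k^2\le2(1-k)$. Hence
\begin{equation}\label{cond}
\E_xe^{x\Delta_\tau/2}\le e^{-x^2(1-k)/4}.
\end{equation}
For $x$ as in (i) we have $x^2/4\ge0.28N$ and $\gamma:=x/(2b)\in[0.45m,1]$. So for every set $\mathcal U\subset\Sigma$,
\[
\E_x\Big(\sum_{\tau\in\mathcal U}\frac{w_\tau}w\Big)^\gamma\le\sum_{\tau\in\mathcal U}e^{-0.28N(1-k)}.
\]
There are at most $2e^{0.2N}$ points with $0.9<R\le1-\delta$. They have $k=o(1)$, so their contribution is exponentially small. The points with $R>1-\delta$ contribute at most $2e^{Nh(\delta/2)}$. Since $\delta$ is arbitrary, Markov's inequality gives (i).

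If we keep only the points with $k\le1-\eta$, the last bound gains a factor $e^{-0.28\eta N}$. Thus the second condition in $\cG_\eta$ fails with $P_x$-probability at most $e^{-cN}$. Now $n\E w^m=nA^{-m}e^{\beta_c^2N/2}\le(A_0/A)^m$. Tilting by $w^m$ turns the law of $X_\sigma$ into $\mathcal N(\beta_c\sqrt N,1)$ and leaves $P_x$ unchanged. This proves (ii).
\end{proof}

\begin{lemma}\label{levy}
One can choose $A=A_N=A_0e^{o(N)}$ such that the following hold.
\begin{enumerate}[(i)]
\item $\Lambda\to\nu_m$ vaguely on $(0,\infty)$.
\item For every $\varepsilon>0$ we have $\Lambda([x,\infty))\le C\max\{x^{-m-\varepsilon},x^{-m+\varepsilon}\}$ for large $N$ and all $x>0$.
\item $S:=\Lambda(\psi_1)\le CN$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\Lambda(\psi_2)$ is continuous and strictly decreasing in $A$. Let $\varepsilon>0$ be small. At $A=A_0e^{\varepsilon N}$ it tends to $0$, by \eqref{dom} and Lemma \ref{good} (ii). At $A=A_0e^{-\varepsilon N}$, consider the event $0\le X_\sigma-(\beta_c-\varepsilon/\beta)\sqrt N\le1$. It implies $w\ge1$ and has probability at least $e^{cN}/n$. So Lemma \ref{good} (i) gives $\Lambda(\psi_2)\ge e^{cN-o(N)}$. We can therefore define $A_N$ by
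\begin{equation}\label{norm}
\Lambda(\psi_2)=\nu_m(\psi_2),
\end{equation}
and then $A_N=A_0e^{o(N)}$.

Put $\kappa=W^{-1}\sum_{\tau\in\cB_\sigma}k(\sigma,\tau)w_\tau$. The derivatives of $\log w$ and $\log W$ in the direction $v_\sigma$ are $b$ and $b\kappa$. If $\psi$ and $x\psi'$ are bounded and continuous, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E\Big[\frac{X_\sigma}b\,\frac wW\,\psi(W)\Big]=\E\Big[\frac wW\big((1-\kappa)\psi(W)+\kappa W\psi'(W)\big)\Big].
\end{equation}
On $\cG_\eta$ we have $|X_\sigma/b-m|\le\eta$ and $0\le1-\kappa\le2\eta$. On its complement we use \eqref{dom} and Lemma \ref{good} (ii). If $|\psi|+|x\psi'|\le K\psi_2$, we obtain, for every $A>0$,
\begin{equation}\label{scale}
|\Lambda(x\psi')-m\Lambda(\psi)|\le3K\eta\,\Lambda(\psi_2)+3K(A_0/A)^me^{-cN},
\end{equation}
where $c$ depends on $\eta$.

Ad (ii): With $A=A_N$, let $G(t)=\Lambda(\psi_2(t\,\cdot))$. Apply \eqref{scale} to $\psi_2$ at the scale $A_N/t$, with $K=3$ and $9\eta\le\varepsilon$. This gives
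\[
|tG'(t)-mG(t)|\le\varepsilon G(t)+t^me^{-cN}\qquad\text{for all }t>0.
\]
Integrate the derivative of $t^{-m+\varepsilon}G(t)$ for $t\le1$, and that of $t^{-m-\varepsilon}G(t)$ for $t\ge1$. By \eqref{norm} we get $G(t)\le C\max\{t^{m-\varepsilon},t^{m+\varepsilon}\}$. Now use $\Lambda([x,\infty))\le4G(1/x)$.

Ad (i): By (ii), the measures $\Lambda$ are vaguely relatively compact. By \eqref{scale}, each limit point $\Lambda_\infty$ satisfies $\Lambda_\infty(x\psi')=m\Lambda_\infty(\psi)$ for all smooth $\psi$ with compact support. So it is a multiple of $\nu_m$. By (ii), the identity \eqref{norm} passes to the limit, and hence $\Lambda_\infty=\nu_m$.

Ad (iii): Let $\widetilde\E$ refer to the probability measure with density $\frac nS\frac w{1+W}\le\frac nS$. Since $\psi_1-x\psi_1'=\psi_2$ and $\kappa\le1$, formula \eqref{ibp} gives $\widetilde\E X_\sigma\ge b(1-\Lambda(\psi_2)/S)$. On the other hand, Jensen's inequality and $\log n\le b^2/2$ give
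\[
b\,\widetilde\E X_\sigma\le\log\widetilde\E e^{bX_\sigma}\le\log\frac nS+\frac{b^2}2\le b^2-\log S.
\]
Thus $S\log S\le b^2\Lambda(\psi_2)\le CN$.
\end{proof}

From now on let $A=A_N$ and $z_0=N^{-2}$. The main step in the next proof adapts Lata\l a's high temperature argument for the Sherrington--Kirkpatrick model (see \cite[Section 1.4]{Tal2}). Here it works at every temperature, because the covariances between $\cB_\sigma$ and $\cO_\sigma$ are small.

\begin{lemma}\label{decouple}
Uniformly over $z=z_0-it$ with $t$ in a bounded set,
\[
\E\big[Ye^{-zY}\big]=\Lambda(xe^{-zx})\,\E e^{-zY}+o(1).
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $\E^s$ refer to a jointly Gaussian pair $g,g'$ of standard vectors with cross-covariance $s\,\mathrm{Id}$. Recall that
\begin{equation}\label{interp}
\frac d{ds}\E^s[F_1(g)F_2(g')]=\E^s\big[\nabla F_1(g)\cdot\nabla F_2(g')\big]
\end{equation}
for smooth bounded functions with bounded gradients. Under $\E^s$ we compute the weights in $\cB_\sigma$ from $g$ and those in $\cO_\sigma$ from $g'$. Put
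\[
F(s)=n\,\E^s\big[we^{-zW}e^{-zV}\big].
\]

\emph{Step 1: the endpoints.} By symmetry, $\E[Ye^{-zY}]=n\E[we^{-zY}]$. This differs from $F(1)$ by at most
\[
Cn\,\E\big[we^{-z_0W}\min\{1,Y-W-V\}\big].
\]
The points outside $\cB_\sigma\cup\cO_\sigma$ have $k(\sigma,\tau)=o(1)$. So $Y-W-V\le N^{-10}W$ on $\cG_{0.1}$, and this event contributes at most $CN^{-10}z_0^{-2}S=o(1)$. Its complement contributes $o(1)$ by Lemma \ref{good} (ii), since $we^{-z_0W}\le w^m/z_0$.

Next, $F(0)=\Lambda(xe^{-zx})\E e^{-zV}$. We have $|\Lambda(xe^{-zx})|\le CS/z_0$ and
\[
|\E e^{-zV}-\E e^{-zY}|\le C\sum_{\tau\notin\cO_\sigma}\E w_\tau^m\le e^{-cN}.
\]
It therefore suffices to show that $F'(s)\to0$ uniformly.

\emph{Step 2: overlaps between $\cB_\sigma$ and $\cO_\sigma$.} Define probability measures and weights on these two sets by
\begin{align*}
\mu(\tau)&=\frac12\Big(\1_{\{\tau=\sigma\}}+\frac{w_\tau}W\Big),&a_\tau&=\frac w{1+W}\,\mu(\tau)&&(\tau\in\cB_\sigma),\\
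\mu'(\tau')&=\frac{w_{\tau'}}V,&a'_{\tau'}&=\frac V{1+V}\,\mu'(\tau')&&(\tau'\in\cO_\sigma).
\end{align*}
For $y\ge0$ let
\[
\Psi(s,y)=n\,\E^s\sum_{\tau,\tau'}a_\tau a'_{\tau'}e^{y\omega(\tau,\tau')}.
\]
We claim that
\begin{equation}\label{latala}
\Psi(s,1/8)\le CN^2\qquad\text{for all }s\in[0,1].
\end{equation}
Differentiation shows that $\nabla a_\tau=ba_\tau\sum_{\rho\in\cB_\sigma}\gamma_\tau(\rho)v_\rho$ and $\nabla a'_{\tau'}=ba'_{\tau'}\sum_{\rho'\in\cO_\sigma}\gamma'_{\tau'}(\rho')v_{\rho'}$, with coefficients satisfying
\[
|\gamma_\tau(\rho)|\le\1_{\{\rho=\tau\}}+4\mu(\rho),\qquad|\gamma'_{\tau'}(\rho')|\le\1_{\{\rho'=\tau'\}}+\mu'(\rho').
\]
Every pair in $\cB_\sigma\times\cO_\sigma$ has $R\le0.95$, and hence $b^2|k|\le\omega/100$ by Lemma \ref{cov} (ii). Let $\langle\cdot\rangle$ denote the average over independent samples $\tau_1,\tau_2$ from $\mu$ and $\tau_1',\tau_2'$ from $\mu'$, and put $\omega_{ij}=\omega(\tau_i,\tau_j')$. Then \eqref{interp} gives
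\[
\partial_s\Psi\le\frac n{100}\,\E^s\Big[\frac w{1+W}\,\frac V{1+V}\,\big\langle e^{y\omega_{11}}(\omega_{11}+\omega_{12}+4\omega_{21}+4\omega_{22})\big\rangle\Big].
\]
All $\omega_{ij}$ have the same law under $\langle\cdot\rangle$. Expanding the exponential and applying H\"older's inequality, we get $\langle e^{y\omega_{11}}\omega_{ij}\rangle\le\langle e^{y\omega_{11}}\omega_{11}\rangle$. Therefore $\partial_s\Psi\le\frac1{10}\partial_y\Psi$. So $\Psi(s,\frac14-\frac s{10})$ is nonincreasing in $s$, and $\Psi(s,1/8)\le\Psi(0,1/4)$.

At $s=0$ the two families of weights are independent, and $n\sum_\tau\E a_\tau=S$. If $R(\sigma,\tau')\le0.85$, then $\cB_{\tau'}\subset\cO_\sigma$, and so $\E a'_{\tau'}\le S/n$. There are at most $2ne^{-0.36N}$ other points $\tau'$. For them we use $\E a'_{\tau'}\le\E w^m\le e^{o(N)}/n$ and $\omega\le N+1$. With \eqref{count} we obtain $\Psi(0,1/4)\le S(2S+1)$, which proves \eqref{latala}.

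\emph{Step 3: the derivative.} The gradient of $we^{-zW}$ is a linear combination of the $v_\tau$, $\tau\in\cB_\sigma$, with coefficients bounded by $Cbz_0^{-2}a_\tau$. The gradient of $e^{-zV}$ is a linear combination of the $v_{\tau'}$, $\tau'\in\cO_\sigma$, with coefficients bounded by $Cbz_0^{-1}a'_{\tau'}$. By Lemma \ref{cov} (ii), $|k(\tau,\tau')|\le(\omega/N)^{10}\le CN^{-10}e^{\omega/8}$. Thus \eqref{interp} and \eqref{latala} give
\[
|F'(s)|\le Cb^2z_0^{-3}N^{-10}\Psi(s,1/8)\le C/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
Ad (i) and (ii): Put
\[
\phi(t)=\E e^{-z_0Y+itY},\qquad\Theta(t)=\Lambda\big(e^{-z_0x}(e^{itx}-1)\big).
\]
Lemma \ref{decouple} says that $\phi'=\Theta'\phi+o(1)$, locally uniformly in $t$. The real part of $\Theta$ is locally bounded uniformly in $N$, by \eqref{norm}. Integrating $(\phi e^{-\Theta})'$ therefore gives $\phi(t)=\phi(0)e^{\Theta(t)}+o(1)$. Since $W\le Y$, Lemma \ref{levy} also yields
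\[
\E\min\{1,z_0Y\}\le\Lambda(\min\{1,z_0x\})\le2z_0\sqrt NS+\Lambda([\sqrt N,\infty))\to0.
\]
Hence $\E e^{itY}=e^{\Theta(t)}+o(1)$. Let $B_N=\Lambda(xe^{-z_0x}\1_{\{x\le1\}})$. By Lemma \ref{levy} (i) and (ii),
\[
\Theta(t)-itB_N\to\int_0^\infty\big(e^{itx}-1-itx\1_{\{x\le1\}}\big)\,\nu_m(dx).
\]
If $m<1$, then also $B_N\to\int_0^1x\,\nu_m(dx)$. So $Y\tod\zeta_\beta$, which is positive almost surely, and (i) follows. If $m=1$, then $B_N\to\infty$ and $Y-B_N\tod\zeta_{\beta_c}$, which implies (ii).

Ad (iii): Let $m<1$. By (i), the centering $bu$ can be used if and only if $A_Ne^{-bu}\to1$. The function $t\mapsto\Lambda(\psi_1(t\,\cdot))$ is increasing and converges to $t^m\nu_m(\psi_1)$. So this is equivalent to
\begin{equation}\label{crit}
n\,\E\frac{\tilde w}{1+\tilde wQ}\to\nu_m(\psi_1),\qquad\text{where}\quad\tilde w=e^{b(X_\sigma-u)},\quad Q=\sum_{\tau\in\cB_\sigma}e^{b\Delta_\tau}\ge1.
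\end{equation}
By \eqref{density} and dominated convergence, \eqref{crit} holds with $Q$ replaced by $1$. Let $x=u+y/u$ with $y$ fixed, so that $x^2=2N\log2+O(\log N)$. It suffices to prove two statements for every $y$:
\begin{enumerate}[(a)]
\item If $\lambda_N\ge c$ along a subsequence, then $P_x(Q\ge2)$ is bounded away from $0$ along it.
\item If $\lambda_N\to0$, then $Q\to1$ in $P_x$-probability.
\end{enumerate}

Put $\ell=\log^2N$, and let $\sigma^K$ be $\sigma$ with the coordinates in $K$ flipped. We start with the $N$ neighbors of $\sigma$, for which $k=1-2p/N$, in the case $p<\ell$. Write $\Delta_i$ for $\Delta_{\sigma^{\{i\}}}$. Under $P_x$ we have $b\Delta_i=\gamma a(\xi_i-a)$ with standard normal $\xi_i$, where
\[
a^2=\frac{x^2p}{N-p}=2p\log2+o(1),\qquad\gamma=\frac{b(1+k)}x\ge2.
\]
Since $\int_0^\infty e^{-2as}\varphi(a-s)\,ds\le\varphi(a)/a$, the usual Gaussian tail bounds give
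\begin{equation}\label{neigh}
c\lambda_N\le NP_x(\Delta_i>0)\le N\E_x\min\{1,e^{b\Delta_i}\}\le C\lambda_N.
\end{equation}

Ad (a): Here $p=O(\log N)$. The $\xi_i$ are exchangeable, and they sum to $0$ because $\sum_i\Delta_i=-2pX_\sigma$. So they are negatively correlated. By Slepian's inequality, $M=\#\{i:\Delta_i>0\}$ satisfies $\E_xM^2\le\E_xM+(\E_xM)^2$. Thus $P_x(Q\ge2)\ge P_x(M\ge1)\ge\E_xM/(1+\E_xM)$, and \eqref{neigh} gives (a).

Ad (b): Here $p\ge\log N$. By \eqref{cond}, we have $\E_x\min\{1,e^{b\Delta_\tau}\}\le e^{-x^2(1-k)/4}$. On $\cB_\sigma$ we have $d\le N/40$, so Lemma \ref{cov} (i) bounds this by $e^{-0.2\min\{pd,N\}}$. We sum over three classes of points, using $|\cB_\sigma|\le2e^{0.12N}$ and the fact that each value $d\ge1$ occurs at most $2(eN/d)^d$ times.
\begin{itemize}
\item The points with $pd\ge N$ or $k\le0$ contribute at most $2e^{-0.08N}$.
\item Among the other points with $d\ge1$, those for which $p\ge\ell$ or $d\ge N^{0.9}$ contribute at most $2\sum_{d\ge1}(eN^{-0.1})^d$.
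\item If $p<\ell\le d<N^{0.9}$, Lemma \ref{cov} (i) gives $x^2(1-k)/4\ge d(p\log2-o(1))$. Since $N2^{-p}\le\sqrt p\le\log N$, these points contribute at most $2\sum_{d\ge1}(3/\log N)^d$.
\end{itemize}
So the part of $Q$ coming from these classes tends to $0$ in probability. If $p\ge\ell$, only $\sigma$ itself is left. If $p<\ell$, only the points $\sigma^K$ with $|K|<\ell$ are left. For them,
\[
\Delta_{\sigma^K}-\sum_{i\in K}\Delta_i=\frac1{\sqrt D}\sum_I\big((-1)^{|I\cap K|}-1+2|I\cap K|\big)\,g_I\prod_{i\in I}\sigma_i.
\]
The bracket lies in $[0,2\ell]$ and vanishes unless $|I\cap K|\ge2$, which holds for a fraction at most $\ell^4/N^2$ of the sets $I$. After multiplication by $b$, this Gaussian variable therefore has $P_x$-mean and $P_x$-variance $O(\ell^6/N)$. By a union bound over the at most $N^\ell$ sets $K$, it tends to $0$ in probability uniformly in $K$. The remaining part of $Q$ is thus at most $(1+o(1))\prod_i(1+e^{b\Delta_i})$ with probability tending to $1$. By \eqref{neigh}, the product tends to $1$ in probability. This proves (b).
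\end{proof}

\section{Proof of Theorem \ref{MDP}}

Part (i) follows from the error bounds of Section 2. Part (ii) combines Theorem \ref{high} with the convexity of $\log Z_N$ in $g$; this use of Ehrhard's inequality for lower tails is due to Paouris and Valettas \cite{PV}.

\begin{proof}[Proof of Theorem \ref{MDP}]
Ad (i): Put $s_N=(q^2+r^2)^{1/2}$, which is exponentially small. The variable $T_N/s_N$ is within $L^1$-distance $e^{-cN}$ of a variable whose distribution function is uniformly within $e^{-cN}$ of $\Phi$. For $\beta<\beta_c/2$ this was shown in Case 2 of the proof of Theorem \ref{high}. For $\beta<\beta_*(\alpha)$ it follows from \eqref{rates}, \eqref{L1} and the Berry--Esseen theorem for $\chi_N$. By Markov's inequality, $\sup_t|P(T_N\le ts_N)-\Phi(t)|$ is exponentially small. The same holds for $L_N$, because $L_N\le t$ means $T_N\le e^{ts_N}-1$, and $(e^{ts_N}-1)/s_N=t+O(N^2s_N)$ for $|t|\le N$. Larger $|t|$ are covered by monotonicity.

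For the last assertion, a single configuration suffices: if $t_Ns_N\le N$, then
\[
P(L_N>t_N)\ge P\big(e_b(X_\sigma)>ne^N\big)\ge e^{-CN}.
\]

Ad (ii): Since $s_N\sim q$, we may normalize $L_N$ by $q$. By Ehrhard's inequality \cite{Ehr}, the function $t\mapsto\Phi^{-1}(P(L_N\le t))$ is concave. By Theorem \ref{high}, its values at $0$ and $-1$ tend to $0$ and $-1$. Hence $P(L_N\le-t_N)\le\Phi(-(1-o(1))t_N)$.

For the lower bound, let $\rho^2=1-t_N\sqrt{2/D}$, and regard $Z_N$ as a function of $g$. By Jensen's inequality, $\E\log Z_N(\rho g)\le\rho^2b^2/2=b^2/2-t_Nq$. The median of a convex function of $g$ is at most its mean \cite{Kwa}. Together with Chebyshev's inequality, this shows that the set
\[
\mathcal E=\big\{x\in\R^D:\log Z_N(\rho x)\le b^2/2-t_Nq,\ |x|^2\ge D-4\sqrt D\big\}
\]
has Gaussian measure at least $3/8$. A change of variables gives
\[
P(L_N\le-t_N)\ge P(g\in\rho\mathcal E)\ge\frac38\,\rho^D\exp\Big(\frac{1-\rho^2}2\big(D-4\sqrt D\big)\Big)=e^{-(1+o(1))t_N^2/2}.\qedhere
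\]
\end{proof}

\begin{remark}
If $\lambda_N$ does not tend to $0$, the centering in Theorem \ref{low} (i) is determined only implicitly, by \eqref{norm}. Also, the proof of Lemma \ref{decouple} uses that $\beta$ is finite. We expect that $\max_\sigma X_\sigma$ has Gumbel fluctuations for every sequence satisfying \eqref{assume}, but our argument does not show this.
\end{remark}

\end{document}
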